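# A short proof of superlinear convergence for the primal-dual interior point trust region method of Yamashita, Yabe and Tanabe

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the superlinear convergence theorem of Yamashita, Yabe and Tanabe for their primal-dual interior point trust region method. Suppose that the parameters follow their update rules and that the iterates converge to a KKT point with at least one active bound. Suppose also that the second derivatives are Lipschitz continuous there, and that linear independence, second order sufficiency and strict complementarity hold. Then the full Newton step is eventually always taken, and both the primal-dual and the primal iterates converge Q-superlinearly. The proof replaces the second order expansion of the merit function over two steps by an estimate of the size of the barrier term. Four assumptions of the original theorem are not needed.

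## 1 Introduction

Consider the nonlinear program

$$
\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\quad x\ge 0, \tag{1.1}
$$

with twice continuously differentiable $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$.

The local behavior of primal-dual Newton iterations for such problems is well understood [1, 3, 4, 10]. In particular, Gould, Orban, Sartenaer and Toint [7] show for a class of barrier methods that one linear system per barrier parameter eventually meets the accuracy requirement. Armand, Benoist and Orban [2] prove asymptotic acceptance of the unit step in a modified method. In Algorithm IPTR of Yamashita, Yabe and Tanabe [11], the Newton step must also pass a test on a nonsmooth merit function. Their main result, Theorem 8 of [11], says that it eventually does so, and that the convergence is superlinear. The works just cited do not cover this test, and the proof in [11] is the only one known to us.

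Write $w=(x,y,z)$ and $L(w)=f(x)-y^tg(x)-z^tx$. Let $A(x)$ be the Jacobian of $g$, and put $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^t$. Define

$$
r(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZe-\mu e\end{pmatrix},\qquad
J(w)=\begin{pmatrix}\nabla_x^2L(w)&-A(x)^t&-I\\ A(x)&0&0\\ Z&0&X\end{pmatrix},
$$

so that $J$ is the Jacobian of $r(\cdot,\mu)$, and let $r_0(w)=r(w,0)$. A Karush-Kuhn-Tucker (KKT) point is a zero of $r_0$ with $x\ge0$ and $z\ge0$. We call $w$ interior if $x>0$ and $z>0$. The merit function is

$$
F(x,\mu)=f(x)+\rho\|g(x)\|_1+\mu\, b(x),\qquad b(x)=-\sum_{i=1}^n\log\frac{x_i}{\sigma_i}, \tag{1.2}
$$

where $\rho>0$ and $\sigma_i>0$ are constants. This covers both the usual choice $\sigma_i=1$ and the rescaled function of [11, Section 3].

The proof in [11] follows the approach of nonmonotone SQP methods [8, 9] and expands $F$ to second order over two consecutive Newton steps. It needs comparisons between primal and primal-dual steps, a fine estimate of the logarithms and a curvature bound for an augmented Hessian (Theorems 6 and 7 and Lemmas 6 and 7 there). A separate argument shows that some Newton step is accepted.

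We use none of these. When a bound is active at the limit $x^*$, the barrier term keeps the merit value of the current iterate at least $\mu_{k-1}$ above $f(x^*)$. The merit value of the next Newton point differs from $f(x^*)$ by only $O(\mu_k|\log\mu_k|)=o(\mu_{k-1})$. The test is therefore passed, whatever the sign of the second order terms.

Section 2 recalls the algorithm and its global convergence. Section 3 proves the superlinear convergence theorem. Section 4 adds two consequences for a sufficiently large penalty parameter, on which the main proof does not depend.

Throughout, $\|\cdot\|$ is the $l_2$ norm, and the symbols $O$ and $o$ bound absolute values or norms. We write $a_k=\Theta(b_k)$ when $a_k=O(b_k)$ and $b_k=O(a_k)$. All comparisons with [11], and its numbering, refer to the version of July 1998.

## 2 The method and its global convergence

We state the algorithm of [11] without its stopping test, since we study infinite sequences. Every iteration ends at an interior point satisfying

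$$
\|r(w_{k+1},\mu_k)\|\le M_c\mu_k. \tag{2.1}
$$

**Algorithm IPTR**

**Step 0.** Take $\rho,M_c,\mu_{-1}>0$ and an interior $w_0$ with $\|r(w_0,\mu_{-1})\|\le M_c\mu_{-1}$. Put $\lambda_0=F(x_0,\mu_{-1})$ and $k=0$.

**Step 1.** Take $\mu_k\in(0,\mu_{k-1})$.

**Step 2.** (Newton trial)

- **2.1** If $J(w_k)$ is singular, put $\lambda_{k+1}=\lambda_k$ and go to Step 3. Otherwise solve $J(w_k)\Delta w_k=-r(w_k,\mu_k)$.
- **2.2** Take positive step sizes $\Lambda_k=\operatorname{diag}(\alpha_{xk}I_n,\alpha_{yk}I_m,\alpha_{zk}I_n)$ for which $\tilde w_k=w_k+\Lambda_k\Delta w_k$ is interior.
- **2.3** If $F(\tilde x_k,\mu_k)\ge\lambda_k$, put $\lambda_{k+1}=\lambda_k$ and go to Step 3.
- **2.4** Take $\lambda_{k+1}$ with $\max\{F(x_k,\mu_k),F(\tilde x_k,\mu_k)\}\le\lambda_{k+1}\le\lambda_0$.
- **2.5** If $\|r(\tilde w_k,\mu_k)\|\le M_c\mu_k$, put $w_{k+1}=\tilde w_k$ and go to Step 4.

**Step 3.** (Trust region phase) From an interior point with $F(x,\mu_k)\le\lambda_k$, run the trust region iteration with $\mu_k$ fixed until it yields an interior $w_{k+1}$ satisfying (2.1).

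**Step 4.** Increase $k$ by one and return to Step 1. □

The condition on the starting point in Step 3 is imposed in [11] in the paragraph following the algorithm. The trust region iteration rejects every step that increases $F(\cdot,\mu_k)$. Hence

$$
F(x_{k+1},\mu_k)\le\lambda_k\quad\text{whenever Step 3 is executed.} \tag{2.2}
$$

We need nothing about Step 3 beyond (2.1) and (2.2). Like Theorems 3 and 8 of [11], the results below concern an infinite sequence generated by the algorithm. The convergence of the inner iteration is a separate result [11, Theorem 1], which we neither use nor reprove.

By (2.1) and Step 0,

$$
\|r_0(w_k)\|\le(M_c+\sqrt n)\,\mu_{k-1}\qquad\text{for all }k. \tag{2.3}
$$

The global statement [11, Theorem 3] follows at once, essentially as in that paper.

**Theorem 1** *If $\mu_k\downarrow0$ and $\{x_k\}$ and $\{y_k\}$ are bounded, then $\{z_k\}$ is bounded and every accumulation point of $\{w_k\}$ is a KKT point.*

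*Proof.* By (2.3), $r_0(w_k)\to0$. Thus $z_k=\nabla f(x_k)-A(x_k)^ty_k+o(1)$ is bounded. By continuity, every accumulation point satisfies $r_0(w)=0$, $x\ge0$ and $z\ge0$. □

## 3 Superlinear convergence

The step sizes in Step 2.2 are those of [10, 11]. Given $\gamma_k\in(0,1)$, the numbers $\alpha_{xk}$ and $\alpha_{zk}$ are the largest in $(0,1]$ such that

$$
x_k+\alpha_{xk}\Delta x_k\ge(1-\gamma_k)x_k,\qquad z_k+\alpha_{zk}\Delta z_k\ge(1-\gamma_k)z_k, \tag{3.1}
$$

and $\alpha_{yk}\in\{1,\alpha_{xk},\alpha_{zk}\}$.

Let $w^*$ be a KKT point and $I^*=\{i\mid x_i^*=0\}$. The following hypotheses keep the labels they have in [11].

**Assumption L**

**(L1)** $w_k\to w^*$.

**(L2)** The Hessians of $f$ and of each $g_j$ are Lipschitz continuous at $x^*$.

**(L3)** The vectors $\nabla g_j(x^*)$, $j=1,\dots,m$, and the unit vectors $e_i$, $i\in I^*$, are linearly independent. Strict complementarity $x^*+z^*>0$ holds. Moreover, $u^t\nabla_x^2L(w^*)u>0$ for every $u\neq0$ with $A(x^*)u=0$ and $u_i=0$, $i\in I^*$.

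**(L5)** The parameters satisfy
$$\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau_1},\qquad 1-\gamma_k=\kappa\xi_k\|r_0(w_k)\|^{\tau_2},$$
where $0<\tau_1<\min(1,\tau_2)$, $0<\kappa<1$ and $1/M'\le\xi_k\le M'$ for a constant $M'>0$.

**(L7)** $x^*_{\hat\imath}=0$ for some index $\hat\imath$. □

Theorem 8 of [11] has four more hypotheses, which we do not impose:

- (L4) $\rho\ge\|y_k\|_\infty+\zeta$ for a constant $\zeta>0$;
- (L6) $M_c<\sqrt n$;
- (L8) $M_c<1$;
- (L9) $\tau_1>\sqrt2-1$ and $\tau_2\ge1$.

We first recall the classical argument [5] that $J(w^*)$ is nonsingular. Let $J(w^*)(u,v,s)=0$. The third block and strict complementarity give $u_i=0$ for $i\in I^*$ and $s_i=0$ for $i\notin I^*$. The second block gives $A(x^*)u=0$. Multiplying the first block by $u^t$ now gives $u^t\nabla_x^2L(w^*)u=0$, so $u=0$. Then $A(x^*)^tv+s=0$, and linear independence gives $v=0$ and $s=0$.

It follows that $J(w)^{-1}$ exists and is bounded near $w^*$, and that

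$$
\|r_0(w)\|=\Theta(\|w-w^*\|)\qquad\text{as } w\to w^*. \tag{3.2}
$$

Put $d_k=\|w_k-w^*\|$, which is positive because $w_k$ is interior and $w^*$ is not. From (3.2), (L5) and (2.3),

$$
\mu_k=\Theta(d_k^{1+\tau_1}),\qquad 1-\gamma_k=\Theta(d_k^{\tau_2}),\qquad d_k=O(\mu_{k-1}). \tag{3.3}
$$

From now on $k$ is sufficiently large, and $w_k^+=w_k+\Delta w_k$ denotes the full Newton point. The first lemma collects estimates of a familiar kind (compare [3, 7, 10] and [11, Theorem 4]). We include the proof.

**Lemma 1** *Suppose that (L1), (L2), (L3) and (L5) hold. Then:*

*(1) $\|r(w_k^+,\mu_k)\|=o(\mu_k)$ and $\|w_k^+-w^*\|=\Theta(\mu_k)$.*

*(2) There is a constant $c>0$ such that every component of $x_k^+$ and $z_k^+$ is at least $c\mu_k$.*

*(3) $\Lambda_k=I$, that is, $\tilde w_k=w_k^+$.*

*Proof.* (1) Since $\|r(w_k,\mu_k)\|=O(d_k+\mu_k)=O(d_k)$, we have $\|\Delta w_k\|=O(d_k)$. In particular $w_k^+\to w^*$. By (L2), $J$ differs from $J(w^*)$ by $O(d_k)$ on the segment from $w_k$ to $w_k^+$. The Newton equation and $\tau_1<1$ therefore give

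$$
r(w_k^+,\mu_k)=\int_0^1\bigl(J(w_k+t\Delta w_k)-J(w_k)\bigr)\Delta w_k\,dt=O(d_k^2)=o(\mu_k).
$$

Thus $\|r_0(w_k^+)\|=\sqrt n\,\mu_k+o(\mu_k)$, and (3.2) gives the second estimate.

(2) By (1), the product $(x_k^+)_i(z_k^+)_i$ is at least $\mu_k/2$. The sum of the two factors tends to $x_i^*+z_i^*>0$, so both are positive. Both are also bounded, so each is at least a constant multiple of $\mu_k$.

(3) Let $u_k$ be a fixed component of $(x_k,z_k)$, and let $u_k^+$ and $u^*$ be the same component of $w_k^+$ and $w^*$. By (3.1) it suffices to show that $u_k^+\ge(1-\gamma_k)u_k$. If $u^*>0$, the left side tends to $u^*$ and the right side to $0$. If $u^*=0$, then $u_k\le d_k$. The right side is then $O(d_k^{1+\tau_2})=o(\mu_k)$ because $\tau_2>\tau_1$, and (2) applies. □

The next lemma replaces the whole second order analysis of the merit function.

**Lemma 2** *Suppose that (L1), (L2), (L3) and (L5) hold. Then*

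$$
F(x_k^+,\mu_k)=f(x^*)+o(\mu_{k-1}). \tag{3.4}
$$

*If (L7) holds as well, then*

$$
F(x_k^+,\mu_k)<F(x_k,\mu_{k-1}). \tag{3.5}
$$

*Proof.* The function $f+\rho\|g\|_1$ is Lipschitz continuous near $x^*$ and equals $f(x^*)$ at $x^*$. Hence, for $x>0$ near $x^*$ and uniformly in $\mu$,

$$
F(x,\mu)-f(x^*)=\mu\,b(x)+O(\|x-x^*\|). \tag{3.6}
$$

By Lemma 1, $\|x_k^+-x^*\|=O(\mu_k)$, and the components of $x_k^+$ lie between $c\mu_k$ and a constant. So $b(x_k^+)=O(|\log\mu_k|)$, and (3.6) and (3.3) give

$$
F(x_k^+,\mu_k)-f(x^*)=O(\mu_k|\log\mu_k|)=O(d_k^{1+\tau_1}|\log d_k|)=o(d_k)=o(\mu_{k-1}).
$$

This is (3.4). At $x_k$, (3.6) and $d_k=O(\mu_{k-1})$ give

$$
F(x_k,\mu_{k-1})-f(x^*)=\mu_{k-1}\bigl(b(x_k)+O(1)\bigr).
$$

Under (L7) we have $b(x_k)\to+\infty$, because $\{x_k\}$ is bounded and $(x_k)_{\hat\imath}\to0$. The right side thus exceeds $\mu_{k-1}$ for large $k$, and (3.5) follows from (3.4). □

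We can now prove the main theorem, which contains Theorem 8 of [11].

**Theorem 2** *Let $\{w_k\}$ be generated by Algorithm IPTR with the step sizes (3.1) and with any $\rho>0$ and $M_c>0$. Suppose that Assumption L holds. Then for all sufficiently large $k$, Step 3 is skipped and $w_{k+1}=w_k+\Delta w_k$. Moreover,*

$$
\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{1+\tau_1}),\qquad
\|x_{k+1}-x^*\|=\Theta(\|x_k-x^*\|^{1+\tau_1}). \tag{3.7}
$$

*In particular, $\{w_k\}$ and $\{x_k\}$ converge Q-superlinearly.*

*Proof.* For large $k$ the matrix $J(w_k)$ is nonsingular. By Lemma 1, the trial point is $w_k^+$ and it meets the condition of Step 2.5. So iteration $k$ ends in one of two ways:

(a) $F(x_k^+,\mu_k)\ge\lambda_k$. Then $\lambda_{k+1}=\lambda_k$ and Step 3 is executed.

(b) $F(x_k^+,\mu_k)<\lambda_k$. Then Step 2.4 is executed and $w_{k+1}=w_k^+$.

In both cases $F(x_{k+1},\mu_k)\le\lambda_{k+1}$, by (2.2) in case (a) and by Step 2.4 in case (b). We apply this to iteration $k-1$ and use (3.5):

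$$
F(x_k^+,\mu_k)<F(x_k,\mu_{k-1})\le\lambda_k .
$$

Thus (b) occurs for all large $k$. Lemma 1(1) and (3.3) now give $d_{k+1}=\Theta(\mu_k)=\Theta(d_k^{1+\tau_1})$, the first relation in (3.7).

For the second we use an active component, as in [11, Theorem 6]. By (L7) and Lemma 1,

$$
c\mu_k\le(x_{k+1})_{\hat\imath}\le\|x_{k+1}-x^*\|\le d_{k+1}=O(\mu_k).
$$

Hence $\|x_k-x^*\|=\Theta(d_k)$, and the second relation follows from the first. □

## 4 Two consequences for a large penalty parameter

Assume now that $\rho\ge\|y^*\|_\infty$, which is weaker than (L4). The first part of the next theorem says that, with an active bound, the Newton steps eventually decrease $F(\cdot,\mu_k)$ itself. In this sense the Maratos effect is absent. The second part treats the case excluded by (L7).

**Theorem 3** *Let $\{w_k\}$ be generated by Algorithm IPTR with the step sizes (3.1). Suppose that (L1), (L2), (L3) and (L5) hold and that $\rho\ge\|y^*\|_\infty$.*

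*(1) If (L7) holds, then $F(x_k+\Delta x_k,\mu_k)<F(x_k,\mu_k)$ for all sufficiently large $k$.*

*(2) If $x^*>0$ and $b(x^*)>0$, then $w_{k+1}=w_k+\Delta w_k$ for all sufficiently large $k$, and the first relation in (3.7) holds.*

*Proof.* We use the standard lower bound for the $l_1$ penalty function (see, for example, [6]). Since $L(w^*)=f(x^*)$ and $\nabla_xL(w^*)=0$,

$$
f(x)+\rho\|g(x)\|_1\ge f(x)-(y^*)^tg(x)=f(x^*)+(z^*)^tx+O(\|x-x^*\|^2).
$$

As $d_k^2=o(\mu_{k-1})$, we obtain, uniformly in $\mu$,

$$
F(x_k,\mu)\ge f(x^*)+(z^*)^tx_k+\mu\,b(x_k)+o(\mu_{k-1}). \tag{4.1}
$$

(1) By Theorem 2, $x_k=x_{k-1}^+$. Lemma 1(2) then gives $(z^*)^tx_k\ge c\,z^*_{\hat\imath}\,\mu_{k-1}$, where $z^*_{\hat\imath}>0$ by strict complementarity. Also $b(x_k)>0$ for large $k$. Comparing (4.1) for $\mu=\mu_k$ with (3.4) proves the claim.

(2) Here $z^*=0$, and (4.1) gives $F(x_k,\mu_{k-1})\ge f(x^*)+\mu_{k-1}(b(x^*)+o(1))$. Together with (3.4), this yields (3.5). The proof of Theorem 2 used (L7) only for (3.5) and for the second relation in (3.7), so the rest of that proof applies unchanged. □

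The condition $b(x^*)>0$ in (2) holds whenever $\sigma_i>x_i^*$ for all $i$. We make no claim about the Q-rate of $\{x_k\}$ in that case.
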